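# A Slot-by-Slot Proof of the Deterministic Competitive Bound for Replication and Migration of Cloud Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mansouri, Toosi and Buyya gave two online algorithms for placing and migrating replicas across cloud data centers. They stated competitive ratios of $2\gamma-1$ for the deterministic algorithm and $1+\gamma/w$ for the randomized one. Here $\gamma$ bounds the ratio of the largest to the smallest residential cost in a time slot, and $w$ is the look-ahead. We prove the deterministic theorem, with no added assumption, from one inequality per slot. The proof needs no lemma and gives the stronger ratio $\gamma$, which is optimal among deterministic algorithms when prices are restricted only by $\gamma$. The randomized theorem cannot be proved as stated: it is false whenever $w(\gamma-1)>\gamma$. We prove its bound under an explicit condition on migration costs, which holds if every slot has at least as many reads as there are replicas.

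**Index Terms**—Cloud Storage, Replica Migration, Online Algorithm, Competitive Ratio, Look-ahead

## 1 Introduction

A data center (DC) that is cheap for storing an object may be expensive for reading it, as Table 1 shows. When the workload changes, the owner must choose between a higher *residential* cost, paid for storage and requests, and a *migration* cost, paid for moving the object.

TABLE 1: Two of the June 2015 price lists reported in [1], in US dollars.

| DC | Amazon (California) | Google |
|---|---|---|
| Standard storage, per GB and month | 0.033 | 0.026 |
| Outgoing traffic, per GB | 0.09 | 0.12 |
| Fee per *Get* | $4.4\times10^{-8}$ | $10^{-7}$ |

Mansouri, Toosi and Buyya [1] make this choice with a Deterministic Online Algorithm (DOA) and a Randomized Online Algorithm (ROA). Our main subject is their Theorem 1, which says that DOA is $(2\gamma-1)$-competitive. Their proof treats the two kinds of cost separately. A lemma charges migrations to savings missed between consecutive migration times, and its bound is then added to a bound on the residential cost.

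The separation is unnecessary. DOA migrates only if the move pays for itself in the current slot. It therefore never pays more in a slot than it would pay by staying put, and staying put costs at most $\gamma$ times what any solution pays in that slot. This is the whole argument. Our **contributions** are as follows.

- First, we prove in this way that DOA is $\gamma$-competitive. This implies Theorem 1 of [1] in full and improves it for every $\gamma>1$.
- Second, we show that, for prices restricted only by $\gamma$, neither ROA nor any deterministic algorithm with fixed look-ahead has a ratio below $\gamma$. Hence the ratio $1+\gamma/w$ in Theorem 2 of [1] is false when $w(\gamma-1)>\gamma$.
- Third, we recover $1+\gamma/w$ under a condition on migration costs. It covers objects with $r$ replicas and at least $r$ reads in every slot.

## 2 Related Work

The relevant work falls into three groups.

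**Lazy migration.** Paying both to occupy a state and to change it is the theme of metrical task systems [2]. Zhang et al. [3] gave a lazy migration algorithm for moving data into a cloud. The closest work is [1], which contains the only earlier proof of the DOA bound that we know. The comparison of residential costs through $\gamma$ already appears there. Our step is to apply it to the whole cost of a slot. This removes the migration lemma, the intervals between migrations, and all use of the algorithm's waiting rule.

**Fixed horizon control.** The method of comparing each frame with the offline optimum and averaging over frame offsets is due to Lin et al. [4]. Randomized versions appear in [3] and [1]. Our conditional bound for ROA uses this method, and we claim no novelty for it. We make the missing hypothesis explicit and verify it for frequently read objects.

**Lower bounds and corrections.** Lin, Goel and Wierman [5] give sufficient conditions for ratios of the form $1+O(1/w)$. They also defeat look-ahead in convex body chasing by repeating requests. Our lower bound uses similar padding, together with the standard device of forcing a commitment before demand is known; see [6] for another use in cloud pricing. Zuo et al. [7] refute a different published ratio, in a replication model where the number of copies varies.

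## 3 System Model and Problem Definition

We use the model of [1] in shorter notation. Costs add over objects, so it suffices to consider one object.

### 3.1 Preliminaries

**Definition 1.** (Placement): A placement is a set of $r$ DCs holding the replicas. It is *feasible* in slot $t\in\{1,\dots,T\}$ if it meets that slot's latency constraints. The form of these constraints plays no role below.

**Definition 2.** (Residential Cost): $R_t(A)>0$ is the storage, *Get* and *Put* cost of placement $A$ in slot $t$, with requests routed at least cost. We write $m_t$ for its minimum over the feasible placements.

**Definition 3.** (Migration Cost): $M_t(A,B)\ge0$ is the cost of changing from $A$ to $B$ in slot $t$, and $M_t(A,A)=0$. The first placement is free, so $M_1=0$.

**Definition 4.** (Cost Ratio): $\gamma\ge1$ is a number such that

$$R_t(A)\le\gamma\, m_t\qquad\text{for all } t \text{ and } A. \tag{1}$$

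The ratio of largest to smallest residential cost, which defines $\gamma$ in Table 2 and Appendix A of [1], is such a number.

The deterministic bound needs nothing else about the costs. For the other results we also use the following charges from [1], where $v(t)$ is the object's size and $O(d)$ is the network price of DC $d$.

- A replica at $d$ costs $v(t)S(d)$ per slot.
- Every *Get* is served by some replica $d$, at cost $t_g(d)+v(t)O(d)$.
- If $r=1$, a *Put* at $d$ costs $t_p(d)$.
- A migration from $A$ creates at most $r$ copies, each at cost at most $v(t)\min_{d\in A}O(d)$. If $r=1$, moving from $d$ to another provider costs exactly $v(t)O(d)$.

### 3.2 Optimization Problem

A schedule $A_1,\dots,A_T$ costs

$$\sum_{t=1}^{T}\big[R_t(A_t)+M_t(A_{t-1},A_t)\big].$$

Let $C_{OPT}$ be the least cost of a feasible schedule. Such a schedule pays at least $m_t$ in slot $t$, so

$$\sum_{t=1}^T m_t\le C_{OPT}. \tag{2}$$

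## 4 Online Algorithms

An online algorithm sees the workload through slot $t$ before choosing $A_t$. With look-ahead $w$, it sees the workload through slot $t+w$.

**Definition 5.** (Competitive Ratio): An algorithm is $c$-competitive if its expected cost is at most $c\,C_{OPT}$ on every fixed input.

### 4.1 The Deterministic Online Algorithm

DOA [1, Algorithm 2] begins with a cheapest feasible placement. In each later slot $t$, it computes a cheapest feasible placement $B$ and moves there if two tests succeed. Otherwise it keeps $A_{t-1}$.

1) The savings missed since the last migration cover the cost of that migration.

2) The move pays for itself at once:

$$R_t(B)+M_t(A_{t-1},B)\le R_t(A_{t-1}). \tag{3}$$

These are Equations (8) and (9) of [1]. There the source of the move is written as the placement chosen at the last migration, which is $A_{t-1}$.

**Theorem 1.** *On every input, $C_{DOA}\le\gamma\,C_{OPT}\le(2\gamma-1)\,C_{OPT}$.*

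*Proof.* Given in Appendix A. □

Like the original theorem, this is a statement about cost: DOA does not recheck the latency of a placement that it keeps. The proof uses (1) only for $A=A_{t-1}$, and it remains valid if the first test is changed or deleted.

### 4.2 The Randomized Online Algorithm

ROA [1, Algorithm 3] draws $l$ uniformly from $\{1,\dots,w\}$. It cuts time into frames that begin at slot $1$ and at slots $l,l+w,l+2w,\dots$. In each frame it follows a feasible plan of least cost, counting the migration from the placement it currently holds [1, Equation (10)].

A frame boundary can cost one extra migration, so we set $\Delta_t=\max_{A,B}M_t(A,B)$.

**Theorem 2.** *(a) ROA satisfies $E[C_{ROA}]\le(1+\gamma/w)\,C_{OPT}$ on every input with*

$$\sum_{t=2}^T\Delta_t\le\gamma\,C_{OPT}. \tag{4}$$

*Condition (4) holds if every slot has at least $r$ Gets.*

*(b) If the same placements are feasible in all slots, then $C_{ROA}\le\gamma\,C_{OPT}$ for every $l$.*

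*Proof.* Given in Appendix B. □

The last steps of Appendix B of [1] rely on a bound of the form (4). They replace maximum migration costs by $\gamma$ times minimum ones, and assert that the latter sum to at most $C_{OPT}$. This does not follow from the model, since the optimum need not migrate at all. The next section shows that the gap cannot be filled.

## 5 Performance Evaluation

We evaluate the algorithms analytically, first on adversarial prices and then on published ones. In both cases $r=1$, and there are two DCs of different providers, each feasible in every slot.

### 5.1 Adversarial Prices

**Theorem 3.** *Fix $\gamma>1$ and a look-ahead $w$. Over all prices and workloads satisfying (1), even in the two-DC setting above:*

*(a) no deterministic algorithm has a competitive ratio below $\gamma$;*

*(b) ROA has no competitive ratio below $\gamma$;*

*(c) no randomized algorithm has a competitive ratio below $(1+\gamma)/2$.*

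*Proof.* Given in Appendix C. □

Thus Theorem 1 is tight. The ratio $1+\gamma/w$ fails for ROA when $w(\gamma-1)>\gamma$, and for every algorithm when $w(\gamma-1)>2\gamma$. If feasibility does not change over time, Theorem 2(b) shows that the first of these thresholds is exact.

For the values $\gamma=1.52$ and $w=4$ used in [1], the stated ratios are $2.04$ for DOA and $1.38$ for ROA. With unchanging feasibility, the true worst-case ratio of both algorithms is $1.52$.

### 5.2 Published Prices

The failure also occurs with the prices of Table 1. Take daily slots, 30-day months and $w=6$. Consider a 1 GB object in standard storage that is read once on the first day and receives no other request.

The first day costs about $0.0911$ at Amazon and $0.1209$ at Google. On later days the cost ratio is $33/26$. Hence (1) holds with $\gamma=4/3$, which is also the ratio of the network prices.

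Within one frame, Google's lower storage price saves less than $0.002$. Serving the read there costs at least $0.03$ more, and any migration costs at least $0.09$. So ROA starts at Amazon and stays there, for every $l$. Comparison with the schedule that always uses Google gives

$$\liminf_{T\to\infty}\frac{E[C_{ROA}]}{C_{OPT}}\ge\frac{33}{26}>\frac{11}{9}=1+\frac{\gamma}{w}.$$

The excess grows linearly in $T$, so an additive constant would not restore the bound.

## 6 Conclusions and Future Work

The guarantee for DOA follows from its second migration test alone, and this gives the optimal deterministic ratio $\gamma$. The ratio $1+\gamma/w$ for ROA is false in general, but holds under condition (4). We have not determined the best randomized ratio. With unchanging feasibility, it lies between $(1+\gamma)/2$ and $\gamma$.

## Appendix A: Proof of Theorem 1

*Proof.* DOA pays $m_1$ in slot 1. In a slot $t\ge2$ it pays at most $R_t(A_{t-1})$, with equality if it stays and by (3) if it moves. By (1), (2) and $\gamma\ge1$,

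$$C_{DOA}\le m_1+\sum_{t=2}^TR_t(A_{t-1})\le\gamma\sum_{t=1}^Tm_t\le\gamma\,C_{OPT}\le(2\gamma-1)\,C_{OPT}.\qquad\square$$

## Appendix B: Proof of Theorem 2

*Proof.* (a) Fix an optimal schedule. In a frame beginning at slot $s$, one plan available to ROA is to copy that schedule. This plan pays the same costs as the optimal schedule within the frame, except for the migration in slot $s$. So ROA pays at most $\Delta_s$ more than the optimum in this frame. Now $\Delta_1=0$, and each $s\ge2$ begins a frame with probability $1/w$. Therefore

$$E[C_{ROA}]\le C_{OPT}+\frac1w\sum_{s=2}^T\Delta_s,$$

and (4) gives the claimed bound.

If slot $t$ has at least $r$ *Gets*, then for all $A$ and $B$,

$$M_t(A,B)\le r\,v(t)\min_{d\in A}O(d)\le R_t(A)\le\gamma\,m_t.$$

The middle inequality counts only the network charges for the *Gets*. If this holds in every slot, summing and using (2) gives (4).

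(b) In each frame, one available plan keeps the current placement throughout; in the first frame, take any feasible placement. By (1), this plan costs at most $\gamma m_t$ in each slot $t$. ROA's plan costs no more over the frame. Sum over the frames and use (2). □

## Appendix C: Proof of Theorem 3

*Proof.* Let $N$ be a large integer. Take an object of size 1 that receives no *Gets*, and DCs $a$ and $b$ with

$$S(a)=t_p(b)=\gamma,\qquad S(b)=t_p(a)=1,\qquad O(a)=O(b)=\gamma N^2.$$

A slot with $q$ *Puts* costs $\gamma+q$ at $a$ and $1+\gamma q$ at $b$. Each of these is at most $\gamma$ times the other, so (1) holds. Every migration costs $\gamma N^2$.

We define two inputs of equal length. Both begin with $w+1$ slots having $q=2$, in which $a$ is strictly cheaper. The asymptotics below are for $N\to\infty$ with $\gamma$ and $w$ fixed.

- Input $I_a$ continues with $N$ slots having $q=N$. Always using $a$ costs $N^2+O(N)$. Any schedule that starts at $b$ costs at least $\gamma N^2$, whether or not it migrates.
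- Input $I_b$ continues with $N$ slots having $q=0$. Always using $b$ costs $N+O(1)$. Any schedule that starts at $a$ costs at least $\gamma N$, whether or not it migrates.

On either input, starting at the wrong DC thus costs at least $(\gamma-o(1))\,C_{OPT}$. An algorithm with look-ahead $w$ cannot distinguish the inputs when it chooses its first placement.

(a) A deterministic algorithm starts at the wrong DC on one of the two inputs.

(b) The first frame of ROA lies within the common prefix, where the unique cheapest plan is to stay at $a$. So ROA starts at the wrong DC on $I_b$, for every $l$.

(c) On one of the two inputs, a randomized algorithm starts at the wrong DC with probability at least $1/2$. It always pays at least $C_{OPT}$, so its expected cost on that input is at least $\big((1+\gamma)/2-o(1)\big)\,C_{OPT}$.

Letting $N\to\infty$ proves all three claims. □
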